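# Exact AIC for the graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Gaussian linear regression with known variance, the Lasso has an AIC that is unbiased for the Kullback-Leibler risk at every sample size. For the graphical Lasso, only approximate criteria are available, such as that of Ninomiya and Kawano (2016). We ask whether an exactly unbiased criterion exists, and show that it does if and only if the sample size $n$ is at least the number of variables $q$. The construction inverts the Stein-Haff identity. For $n>q$, the inverse satisfies a dimension-free bound and applies to every square-integrable estimator, however discontinuous. For $n<q$, not even the difference between the risks at two values of the regularization parameter can be estimated without bias, on any open set of covariance matrices. Finally, for fixed $q$, the criterion of Ninomiya and Kawano is within mean square $\mathrm O(n^{-1/2})$ of the exact one, uniformly in the covariance matrix and the regularization parameter. This order cannot be improved in general.

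**MSC 2020 subject classifications:** Primary 62H22, 62J07; secondary 62B10, 62H12.

**Keywords and phrases:** Finite correction, information criterion, Kullback-Leibler divergence, Stein-Haff identity, Wishart distribution.

## 1. Introduction

The graphical Lasso (Yuan and Lin 2007; Friedman, Hastie and Tibshirani 2008) estimates a Gaussian precision matrix by $\ell_1$-penalized likelihood. When the purpose is prediction, its regularization parameter $\lambda$ is naturally chosen by estimating the Kullback-Leibler risk. For the Lasso in Gaussian regression with known variance, this can be done without bias by counting the nonzero coefficients (Efron et al. 2004; Zou, Hastie and Tibshirani 2007).

Ninomiya and Kawano (2016) remarked that this finite correction does not carry over to general models. They derived an asymptotic substitute and applied it to the graphical Lasso, among other examples. Their remark concerns one formula, however, and leaves open whether some other statistic is exactly unbiased. We settle this question for the graphical Lasso.

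Earlier work is of two kinds. The first gives approximate criteria. Examples are the approximations to cross-validation of Lian (2011) and Vujačić, Abbruzzo and Wit (2015), and the criterion of Deledalle (2017) for smooth estimators in exponential families. Leave-one-out cross-validation itself is unbiased for the risk at sample size $n-1$. Thus $n+1$ observations always suffice to estimate the risk at size $n$, and the question is whether the extra observation is needed.

The second kind rests on exact identities. The identity of Hudson (1978) gives an exact criterion for Poisson data (Deledalle 2017). Averkamp and Houdré (2006) used Fourier multipliers to estimate quadratic risk in infinitely divisible location models, but the Wishart law is not infinitely divisible in dimension two or more (Lévy 1948). For that law, the Stein-Haff identity (Haff 1979) removes $\Sigma^{-1}$ from an expectation, where $\Sigma$ is the covariance matrix. The risk considered here contains $\Sigma$ itself, which remains after integration by parts. Recent work on covariance shrinkage replaces such a remaining factor by an estimate (Chalvidal, Coeurdoux and Vanden-Eijnden 2026). Exact corrections are known where invariance makes the bias constant, as for the unpenalized estimator (Bedrick and Tsai 1994). To our knowledge, neither existence nor nonexistence has been established for the graphical Lasso.

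Section 2 gives the setting. In Section 3 we invert the Stein-Haff identity, and in Section 4 we obtain the exact criterion for $n\ge q$. Section 5 proves that there is none for $n<q$. Section 6 compares the exact criterion with that of Ninomiya and Kawano. Extensions and a discussion follow, and the remaining proofs are in the appendix.

## 2. Setting and assumptions

Let $Z$ be an $n\times q$ matrix with independent $\mathrm N_q(0,\Sigma)$ rows, where $n\ge1$, and let $S=Z^{\mathrm T}Z$. We write $\mathcal S$ for the space of symmetric $q\times q$ matrices, $p=q(q+1)/2$ for its dimension, and $\Omega$ for the positive definite cone. The Frobenius norm is $|\cdot|$, and $\|C\|_1=\sum_{i,j}|C_{ij}|$. For $\lambda>0$, the graphical Lasso is

$$\hat C_\lambda(S)=\operatorname*{argmin}_{C\in\Omega}\{\operatorname{tr}(SC)/n-\log\det C+\lambda\|C\|_1\}.$$

This is the estimator in Section 5.2 of Ninomiya and Kawano (2016). The log-likelihood satisfies $-2l(C)=\operatorname{tr}(SC)-n\log\det C+nq\log2\pi$, and the target of the AIC is

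$$R_\lambda(\Sigma)=\mathrm E_\Sigma\{n\operatorname{tr}(\Sigma\hat C_\lambda)-n\log\det\hat C_\lambda\}+nq\log2\pi.\tag{1}$$

We call a statistic $h(Z)$ an *exact criterion* if $\mathrm E_\Sigma h=R_\lambda(\Sigma)$ for all $\Sigma\in\Omega$.

Let $J(\Sigma)$ be the covariance matrix of $\operatorname{vech}(zz^{\mathrm T})$ for $z\sim\mathrm N_q(0,\Sigma)$, and let $\mathcal A$ be the set of nonzero entries of $\hat C_\lambda$. The criterion of Ninomiya and Kawano is

$$\mathrm{AIC}_\lambda=-2l(\hat C_\lambda)+2\operatorname{tr}\big[J(S/n)_{\mathcal{AA}}\{J(\hat C_\lambda^{-1})_{\mathcal{AA}}\}^{-1}\big].\tag{2}$$

Take an orthonormal basis $e_1,\dots,e_p$ of $\mathcal S$, with partial derivatives $\partial_\alpha$, and put $\nabla=\sum_\alpha e_\alpha\partial_\alpha$. For a $q\times q$ matrix function $G(S)$, not necessarily symmetric, define

$$\nabla G=\sum_\alpha e_\alpha\,\partial_\alpha G,\qquad \mathcal EG=2\sum_\alpha e_\alpha S\,\partial_\alpha G .$$

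We call $G$ *regular* if it is locally Lipschitz on $\Omega$, and it and its first derivatives are bounded by a polynomial in $|S|$. For regular $H$ and $n\ge q+4$, integration by parts gives the Stein-Haff identity

$$\mathrm E_\Sigma H=\Sigma\,\mathrm E_\Sigma\{(n-q-1)S^{-1}H+2\nabla H\}.\tag{3}$$

The following properties of the estimator are proved in the appendix.

**(R1)** For $S\in\overline\Omega$, we have $\operatorname{tr}(S\hat C_\lambda)/n+\lambda\|\hat C_\lambda\|_1=q$ and $\hat C_\lambda(S)=\lambda^{-1}\hat C_1(S/\lambda)$. The map $\hat C_\lambda$ is bounded and Lipschitz, and $\log\det\hat C_\lambda$ has moments of all orders.

**(R2)** There is a function $F_\lambda(S)$ on $\Omega$, semialgebraic in $(S,\lambda,n)$, such that $F_\lambda=-\mathcal E\hat C_\lambda$ almost everywhere and the penalty in (2) equals $\operatorname{tr}(SF_\lambda)/n$. For every invertible $B$,
$$|B^{\mathrm T}F_\lambda(BSB^{\mathrm T})B|\le 2pq^2\,n|S||S^{-1}|^2 .$$

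**(R3)** If $S$ has rank $n<q$ and range $V$, then $\lambda\hat C_\lambda(S)\to M(V)$ as $\lambda\to0$. The limit depends only on $V$, is positive semidefinite and nonzero, and vanishes on $V$.

## 3. Inversion of the Stein-Haff identity

Only the first term of (1) requires estimation. Given $G$, we therefore seek a function $H(S)$, free of $\Sigma$, such that

$$\mathrm E_\Sigma H=\Sigma\,\mathrm E_\Sigma G\qquad(\Sigma\in\Omega).\tag{4}$$

We assume one of the following conditions.

**(C1)** $n\ge q+1$, and $\mathrm E_\Sigma|G|^2<\infty$ for all $\Sigma\in\Omega$.

**(C2)** $n=q$, and $G$ is regular.

Let $\rho(S)=(\det S)^{(n-q-1)/2}$ on $\Omega$, and $\rho=0$ elsewhere. With $\theta=\Sigma^{-1}/2$, the density of $S$ is proportional to $\rho(S)e^{-\operatorname{tr}\theta S}$. In terms of the Laplace transform $Lf(\zeta)=\int f(S)e^{-\operatorname{tr}\zeta S}\mathrm dS$, equation (4) reads

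$$L(\rho H)(\theta)=(2\theta)^{-1}L(\rho G)(\theta).\tag{5}$$

Let $\mathcal H$ consist of the matrix functions $f$ that vanish outside $\overline\Omega$ and satisfy $\|f\|_\theta^2\equiv\int|f|^2e^{-2\operatorname{tr}\theta S}\mathrm dS<\infty$ for all $\theta\in\Omega$. For $\zeta=\theta+\mathrm i\xi$ with $\xi\in\mathcal S$, we have $\operatorname{Re}(v^*\zeta v)=v^*\theta v$, and hence $\|\zeta^{-1}\|_{\rm op}\le\|\theta^{-1}\|_{\rm op}$.

We use the Paley-Wiener theorem for cones (Stein and Weiss 1971, Chapter III). It states that a holomorphic function $U$ on $\Omega+\mathrm i\mathcal S$ is the Laplace transform of an $L^2$ function on $\Omega$ if and only if $\sup_{\theta\in\Omega}\int|U(\theta+\mathrm i\xi)|^2\mathrm d\xi<\infty$. For $f\in\mathcal H$, apply it to $\{2(\theta_0+\zeta)\}^{-1}Lf(\theta_0+\zeta)$ for each $\theta_0\in\Omega$. Uniqueness of Laplace transforms and Plancherel's theorem then give a single function $Kf\in\mathcal H$ with

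$$L(Kf)(\zeta)=(2\zeta)^{-1}Lf(\zeta),\qquad 2\nabla Kf=f,\qquad\|Kf\|_\theta\le\|\theta^{-1}\|_{\rm op}\|f\|_\theta .\tag{6}$$

The middle equation holds in the sense of distributions. Within $\mathcal H$, the operator $K$ commutes with derivatives and translations.

The candidate for $H$ is $K(\rho G)/\rho$. We control its variance by the energy method for symmetric hyperbolic systems (Friedrichs 1954). Suppose that $n\ge q+1$ and $G\in C_c^\infty(\Omega)$, and put $u=K(\rho G)$ and $H=u/\rho$. All derivatives of $u$ belong to $\mathcal H$. By translation, $u$ is supported in $\epsilon I+\overline\Omega$ for some $\epsilon>0$. On that set, $w=e^{-\operatorname{tr}\theta S}/\rho$ and its gradient are $\mathrm O(e^{-\operatorname{tr}\theta S})$. We may thus integrate by parts:

$$\int w\operatorname{tr}(u^{\mathrm T}\rho G)=2\int w\operatorname{tr}(u^{\mathrm T}\nabla u)=\sum_\alpha\int w\,\partial_\alpha\operatorname{tr}(u^{\mathrm T}e_\alpha u)=-\int\operatorname{tr}\{u^{\mathrm T}(\nabla w)u\}.$$

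Because $-2\nabla w=w\{\Sigma^{-1}+(n-q-1)S^{-1}\}$, this means that

$$2\mathrm E_\Sigma\operatorname{tr}(H^{\mathrm T}G)=\mathrm E_\Sigma|\Sigma^{-1/2}H|^2+(n-q-1)\mathrm E_\Sigma|S^{-1/2}H|^2 .$$

Dropping the last term and using the Cauchy-Schwarz inequality, we obtain

$$\mathrm E_\Sigma|\Sigma^{-1/2}H|^2\le4\,\mathrm E_\Sigma|\Sigma^{1/2}G|^2.\tag{7}$$

For a general $G$ satisfying (C1), choose $G_k\in C_c^\infty(\Omega)$ with $\int|G_k-G|^2\rho\,e^{-\operatorname{tr}S/k}\mathrm dS\le1/k$. Then $G_k\to G$ in $L^2(\mathrm P_\Sigma)$ for every $\Sigma$. By (7), the corresponding $H_k$ converge in each of these spaces. The limits coincide because the measures are equivalent, and (4) and (7) pass to the limit.

Under (C2), the last term of the energy identity has the wrong sign, and $\rho$ is not locally square integrable. This case is proved in the appendix. In both cases the solution is unique, since the Wishart family is complete.

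**Theorem 1.** *Under (C1) or (C2), equation (4) has a solution $H=TG$, unique up to null sets, and $\mathrm E_\Sigma|TG|^2<\infty$ for all $\Sigma$. Under (C1), it satisfies (7).*

There is also a closed form. Since $\theta^{-1}=\operatorname{adj}(\theta)/\det\theta$ and $\int_{\mathbb R^{2\times q}}e^{-\operatorname{tr}\theta Y^{\mathrm T}Y}\mathrm dY=\pi^q/\det\theta$, equation (5) gives

$$\rho\,TG=\frac1{2\pi^q}\operatorname{adj}(\nabla)\int_{\mathbb R^{2\times q}}(\rho G)(S-Y^{\mathrm T}Y)\,\mathrm dY\tag{8}$$

in the sense of distributions. A similar use of the adjugate, at the cost of two degrees of freedom, appears in Bailly et al. (2026) for a different Stein equation. Formula (8) contains $q-1$ derivatives, yet Theorem 1 shows that under (C1) no smoothness of $G$ is needed.

## 4. Exact bias correction

By (R1), $\hat C_\lambda$ satisfies (C1) or (C2) whenever $n\ge q$. We can therefore define

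$$\mathrm{AIC}^{\rm exact}_\lambda=-2l(\hat C_\lambda)+n\operatorname{tr}(T\hat C_\lambda)-\operatorname{tr}(S\hat C_\lambda).\tag{9}$$

Its expectation is (1), by (4). It has finite variance and is a function of the complete sufficient statistic $S$. The Lehmann-Scheffé theorem gives the following result.

**Theorem 2.** *Let $n\ge q$ and $\lambda>0$. Then (9) is an exact criterion. At every $\Sigma$, its variance is finite and is the smallest among all exact criteria.*

As a check, take the unpenalized estimator $nS^{-1}$ with $n\ge q+4$. Then $T(nS^{-1})=nI/(n-q-1)$, and the penalty in (9) becomes the classical correction $nq(q+1)/(n-q-1)$.

## 5. Bias evaluation for a singular sample covariance

Let $n<q$. In this section, $\nabla$ acts on $\theta=\Sigma^{-1}/2$. Suppose that $h(Z)$ is integrable for every $\Sigma$ in a nonempty open set $\mathcal O\subset\Omega$. The function

$$(\det\theta)^{-n/2}\,\mathrm E_\Sigma h=\pi^{-nq/2}\int h(Z)e^{-\operatorname{tr}\theta Z^{\mathrm T}Z}\mathrm dZ$$

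is annihilated there by the differential operator $\det(\nabla)$, because $\det(Z^{\mathrm T}Z)=0$. We will show that the risk violates this equation.

Define the real analytic functions

$$r_\lambda(\theta)=(\det\theta)^{-n/2}\,\mathrm E_\Sigma\operatorname{tr}(\Sigma\hat C_\lambda),\qquad D_\lambda=\det(\nabla)r_\lambda .$$

Let $\varphi(\theta)$ be a test function supported in $\{\theta:\Sigma\in\mathcal O\}$. Since $\log\det\hat C_\lambda$ is itself an integrable statistic, integration by parts gives

$$\Big|\int\varphi D_\lambda\,\mathrm d\theta\Big|\le c_\varphi\sup_{\Sigma\in\mathcal O}|\mathrm E_\Sigma h-R_\lambda(\Sigma)|,\tag{10}$$

where $c_\varphi$ depends on neither $h$ nor $\lambda$. The same inequality holds with $D_\lambda-D_{\lambda'}$ and $R_\lambda-R_{\lambda'}$.

We evaluate $D_\lambda$ as $\lambda\to0$. The frame $U=Z^{\mathrm T}(ZZ^{\mathrm T})^{-1/2}$ spans the range $V$ of $S$. Its density with respect to the uniform law $\mathrm dU$ on orthonormal $n$-frames is $(\det\theta)^{n/2}\det(U^{\mathrm T}\theta U)^{-q/2}$ (Chikuse 1990). By (R1) and (R3), $\lambda r_\lambda$ converges, locally boundedly, to

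$$r_0(\theta)=\frac12\int\det(U^{\mathrm T}\theta U)^{-q/2}\operatorname{tr}\{\theta^{-1}M(V)\}\,\mathrm dU>0.$$

Let $\Delta_j$ be the leading principal minor of $\theta$ of order $j$, with $\Delta_0=1$, and let $\Delta^s=\prod_{j=1}^q(\Delta_j/\Delta_{j-1})^{s_j}$ for $s\in\mathbb R^q$. The generalized Cayley identity (Faraut and Korányi 1994, Section VII.1) is

$$\det(\nabla)\Delta^s=\prod_{j=1}^q\Big(s_j+\frac{q-j}2\Big)\frac{\Delta^s}{\det\theta}.$$

By (R3), $M(V)$ is a nonnegative combination of matrices $vv^{\mathrm T}$ with unit vectors $v\perp V$. Choose an orthonormal basis that begins with the columns of $U$ and ends with $v$. This change of basis leaves $\det(\nabla)$ unchanged, and in the new basis

$$\det(U^{\mathrm T}\theta U)^{-q/2}\,v^{\mathrm T}\theta^{-1}v=\Delta_n^{-q/2}\Delta_{q-1}/\Delta_q .$$

This is $\Delta^s$ with $s_j=-q/2$ for $j\le n$, $s_j=0$ for $n<j<q$, and $s_q=-1$. The multiplier in the Cayley identity is therefore the same for all $U$ and $v$, so no cancellation occurs in the integral. Consequently,

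$$\lambda D_\lambda\to\det(\nabla)r_0=(-1)^{n+1}\frac{n!\,(q-n-1)!}{2^{q-1}}\,\frac{r_0}{\det\theta}\qquad(\lambda\to0)\tag{11}$$

in the sense of distributions. The limit vanishes nowhere.

We now return to a fixed $\lambda$. The scaling relation in (R1) implies that

$$D_{t\lambda}(\theta)=t^{nq/2+q}D_\lambda(t\theta)\qquad(t>0).$$

If $D_\lambda\equiv0$ for one $\lambda$, then this holds for all $\lambda$, contrary to (11). If $D_{\gamma\lambda}\equiv D_\lambda$ for some $\gamma\in(0,1)$, then $D_{\gamma^k\lambda}\equiv D_\lambda$ for all $k$. Hence $\gamma^k\lambda D_{\gamma^k\lambda}\to0$, again contrary to (11).

By analyticity, neither $D_\lambda$ nor $D_\lambda-D_{\lambda'}$ with $\lambda'\neq\lambda$ vanishes on an open set. We can thus choose $\varphi$ to make the left side of (10) positive. For a fixed nonzero $\varphi\ge0$, (11) shows that it is of order $1/\lambda$. We have proved the following theorem.

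**Theorem 3.** *Let $n<q$, and let $\mathcal O\subset\Omega$ be nonempty and open. For every $\lambda>0$,*

$$\inf_h\sup_{\Sigma\in\mathcal O}|\mathrm E_\Sigma h-R_\lambda(\Sigma)|>0,$$

*where $h$ ranges over all statistics integrable on $\mathcal O$. For all sufficiently small $\lambda$, the left side is at least $c/\lambda$, with $c=c(n,q,\mathcal O)>0$. The infimum is also positive when $R_\lambda$ is replaced by $R_\lambda-R_{\lambda'}$ for any positive $\lambda'\ne\lambda$.*

Theorems 2 and 3 show that **an exact criterion exists if and only if $n\ge q$**. The last assertion of Theorem 3 matters for model selection, since it also excludes criteria whose bias does not depend on $\lambda$. Moreover, $R_\lambda=\mathrm O(1/\lambda)$ locally uniformly in $\Sigma$ as $\lambda\to0$, so the unavoidable bias then has the order of the risk itself.

## 6. Comparison with the asymptotic AIC

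Let $n$ be large, and let $c$ denote constants that depend only on $q$. Put $H=SG$ in (3) and use $2\sum_\alpha e_\alpha^2=(q+1)I$. Uniqueness in Theorem 1 gives

$$TG=\frac{SG}n-\frac{T\mathcal EG}n\tag{12}$$

for regular $G$. With $G=\hat C_\lambda$, this shows that the penalty in (9) is $\operatorname{tr}(TF_\lambda)$. By (R2),

$$\mathrm{AIC}^{\rm exact}_\lambda-\mathrm{AIC}_\lambda=\operatorname{tr}(TF_\lambda-SF_\lambda/n).\tag{13}$$

Thus (2) is what results from replacing $T$ by its leading term in the exact penalty. We cannot apply (12) a second time, because $F_\lambda$ jumps where the active set changes. We smooth it first.

Let $B=\Sigma^{1/2}$ and $F(S)=B^{\mathrm T}F_\lambda(BSB^{\mathrm T})B$. By uniqueness, $TF(S)=B^{-1}(TF_\lambda)(BSB^{\mathrm T})B$. It therefore suffices to bound $TF-SF/n$ when the true covariance is $I$.

Let $F^{\circ}=F\,1\{|S-nI|\le n/2\}$, which is bounded by $c$ according to (R2). The excluded event has probability at most $c/n$. Moments of fixed order of $S/n$ and $nS^{-1}$ are bounded for large $n$, so the Cauchy-Schwarz inequality gives

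$$\mathrm E\{(1+|S/n|^2)|F-F^\circ|^2\}\le cn^{-1/2}.$$

In the appendix, we show that

$$\sup_{X\in\mathcal S,\,|X|\le1}\mathrm E|F^\circ(S+X)-F^\circ(S)|^2\le cn^{-1/2}.\tag{14}$$

Let $\tilde F=F^\circ*\phi$, where $\phi$ is a fixed smooth probability density supported in the unit ball of $\mathcal S$. Since $\int\phi=1$ and $\int\partial_\alpha\phi=0$, inequality (14) bounds both $\mathrm E|\tilde F-F^\circ|^2$ and $\mathrm E|\partial_\alpha\tilde F|^2$ by $cn^{-1/2}$. Also, $|S|\le cn$ on the supports of $F^\circ$ and $\tilde F$. Applying (12) to $\tilde F$, we obtain

$$TF-SF/n=T(F-\tilde F)-S(F-\tilde F)/n-T(\mathcal E\tilde F/n).$$

By (7) and the preceding bounds, each term has mean square at most $cn^{-1/2}$. This proves the first part of the next theorem. The second part is proved in the appendix.

**Theorem 4.** *For each $q$, there are constants $c_q$ and $n_q$ such that, for $n\ge n_q$,*

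$$\sup_{\Sigma\in\Omega}\ \sup_{\lambda>0}\ \mathrm E_\Sigma(\mathrm{AIC}^{\rm exact}_\lambda-\mathrm{AIC}_\lambda)^2\le c_q\,n^{-1/2}.$$

*If $q=2$, $\Sigma_{11}=\Sigma_{22}=1$ and $\Sigma_{12}=\lambda=1/2$, then*

$$\liminf_{n\to\infty}\sqrt n\,\mathrm E_\Sigma(\mathrm{AIC}^{\rm exact}_\lambda-\mathrm{AIC}_\lambda)^2>0.\tag{15}$$

The derivation of Ninomiya and Kawano fixes $\lambda$, uses strict inequalities in the limiting optimality conditions, and takes the expectation of a weak limit. Theorem 4 controls the criterion itself. It covers values of $\lambda$ that vary with $n$, as well as those at which the limiting active set changes.

## 7. Extensions

### 7.1. Data-dependent regularization parameter

Let $n\ge q+1$, and let $\hat\lambda$ be any measurable choice from $[\lambda_0,\infty)$, where $\lambda_0>0$. It may come from cross-validation or from minimizing (2) over a grid. By sufficiency and (R1), $G=\mathrm E(\hat C_{\hat\lambda}\mid S)$ is a bounded statistic. Hence

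$$n\operatorname{tr}(TG)-n\log\det\hat C_{\hat\lambda}+nq\log2\pi$$

is exactly unbiased for the risk of the tuned estimator, including the cost of selecting $\hat\lambda$.

### 7.2. Other penalties

Suppose that a measurable $G$ minimizes $-2l(C)$ plus a penalty that does not increase when $C$ is replaced by $tC$ with $0<t<1$. Letting $t\uparrow1$ gives $\operatorname{tr}(SG)\le nq$, and so $|G|\le nq|S^{-1}|$. Condition (C1) then holds for $n\ge q+4$, and $n\operatorname{tr}(TG)-\operatorname{tr}(SG)$ is an exact bias correction. This covers the graphical Lasso with an unpenalized diagonal, nonconvex penalties such as SCAD, and maximum likelihood under any graph, decomposable or not.

## 8. Discussion

The failure for $n<q$ is not caused by the singularity of $S$ alone. The estimator $\operatorname{diag}\{(S_{ii}/n+\lambda)^{-1}\}$ has an exact criterion for every $n\ge1$, by Theorem 1 applied to each coordinate. The obstruction in Section 5 comes from the precision of order $1/\lambda$ that the graphical Lasso assigns to directions orthogonal to all the observations.

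Formula (8) is explicit but expensive, since it involves an integral of dimension $2q$. We do not claim a fast algorithm, or that minimizing (9) selects a better $\lambda$ than minimizing (2). For fixed $q$, Theorem 4 shows that the inexpensive criterion (2) is uniformly close to the best unbiased one. We have not determined how its constant depends on $q$.

## Appendix

### Proof of (R1)

The objective is strictly convex and diverges at the boundary of $\Omega$ and at infinity. Its unique minimizer satisfies

$$\hat C_\lambda^{-1}=S/n+\lambda\Gamma,\tag{16}$$

where $\Gamma$ is a subgradient of $\|\cdot\|_1$ at $\hat C_\lambda$. Multiplying by $\hat C_\lambda$ and taking the trace gives the first identity. The second follows by rescaling $C$.

The eigenvalues of $\hat C_\lambda$ thus lie between $(|S|/n+\lambda q)^{-1}$ and $q/\lambda$, which gives boundedness and the moments. The function $-\log\det C$ is strongly convex with modulus $(\lambda/q)^2$ on $\{0\prec C\preceq qI/\lambda\}$. Equation (16) and the monotonicity of subgradients then give the Lipschitz constant $q^2/(n\lambda^2)$.

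### Proof of (R2)

For $X\in\mathcal S$, let $Q[X]$ be the unique $Y\in\mathcal S$ supported on $\mathcal A$ such that $\hat C_\lambda^{-1}Y\hat C_\lambda^{-1}$ agrees with $X$ on $\mathcal A$.

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence $\partial_\alpha\hat C_\lambda$ is supported on $\mathcal A$ almost everywhere. The entries of $\Gamma$ on $\mathcal A$ are locally constant, so differentiating (16) gives $\partial_\alpha\hat C_\lambda=-Q[e_\alpha]/n$ almost everywhere. Define

$$F_\lambda=\frac2n\sum_\alpha e_\alpha S\,Q[e_\alpha].\tag{17}$$

This function is semialgebraic by the Tarski-Seidenberg theorem, because (16) is a semialgebraic condition. Up to a diagonal rescaling that cancels in (2), $J(\Sigma)$ represents the map $X\mapsto2\Sigma X\Sigma$. The penalty in (2) is therefore

$$2n^{-2}\sum_\alpha\operatorname{tr}(Se_\alpha S\,Q[e_\alpha])=\operatorname{tr}(SF_\lambda)/n.$$

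For the bound, evaluate $\hat C_\lambda$, $Q$ and $F_\lambda$ at $BSB^{\mathrm T}$. Put $G=B^{\mathrm T}\hat C_\lambda B$ and $Q_B[X]=B^{\mathrm T}Q[BXB^{\mathrm T}]B$. Then $B^{\mathrm T}F_\lambda B$ is the right side of (17) with $Q_B$ in place of $Q$.

The inverse of a compression of a positive definite operator, extended by zero, is bounded above by the inverse of that operator. Thus $Q_B$ is self-adjoint and $0\le\operatorname{tr}(XQ_B[X])\le\operatorname{tr}(XGXG)$. By (R1), $\operatorname{tr}(SG)\le nq$, so $|Q_B[e_\alpha]|\le|G|^2\le n^2q^2|S^{-1}|^2$. The bound follows.

### Proof of (R3)

Let $t=1/\lambda$ and $C_t=\hat C_1(tS)=\lambda\hat C_\lambda(S)$. Partition matrices according to $V\oplus V^\perp$, while computing $\|\cdot\|_1$ in the original coordinates. With $W=C_{11}-C_{12}C_{22}^{-1}C_{21}$, the objective for $C_t$ is

$$\{t\operatorname{tr}(S_{11}W)/n-\log\det W\}+t\operatorname{tr}(S_{11}C_{12}C_{22}^{-1}C_{21})/n-\log\det C_{22}+\|C\|_1 .$$

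The term in braces is minimized at $W_t=n(tS_{11})^{-1}$, which tends to zero. The next term is nonnegative. Let $N\succ0$ be the unique minimizer of $\Psi(N)=-\log\det N+\|\operatorname{diag}(0,N)\|_1$. Comparison with $\operatorname{diag}(W_t,N)$ gives

$$-\log\det(C_t)_{22}+\|C_t\|_1\le\Psi(N)+\mathrm o(1).$$

By (R1), $C_t$ is bounded and $\operatorname{tr}(SC_t)\le nq/t$. Every limit point therefore has the form $\operatorname{diag}(0,N')$. The last display forces $N'\succ0$ and $\Psi(N')\le\Psi(N)$, so $N'=N$. We take $M(V)=\operatorname{diag}(0,N)$.

### Proof of Theorem 1 under (C2)

Here $\rho=(\det S)^{-1/2}$. We decompose $\rho G$ according to the size of $\det S$ and show that the resulting solutions are summable. Constants may depend on $\theta$, $G$, $q$ and the matrix $A$ below, but not on $j$.

Take a smooth partition of unity $\{\psi_j\}_{j\ge0}$ on $(0,\infty)$ with $|t\psi_j'(t)|\le c$. Let $\psi_0$ be supported in $[1/2,\infty)$, and let $\psi_j$ be supported in $[2^{-j-1},2^{-j+1}]$ for $j\geq1$. Put $f_j=\psi_j(\det S)\rho G$, which is locally Lipschitz on $\mathcal S$ and belongs to $\mathcal H$. Let $u_j=Kf_j$.

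For a $q\times q$ matrix $A$, let $\mathcal V_A$ be the derivative in the direction $AS+SA^{\mathrm T}$. Then $\mathcal V_A\det S=2\operatorname{tr}(A)\det S$. Hence $|f_j|+|\mathcal V_Af_j|$ is bounded on its support by $\rho$ times a fixed polynomial in $|S|$. The integral $\int_\Omega|S|^k(\det S)^{-b}e^{-\operatorname{tr}\theta S}\mathrm dS$ is finite for $k\ge0$ and $b<1$. With $\epsilon=1/(8p+16)$, it follows that

$$\|f_j\|_\theta^2+\|\mathcal V_Af_j\|_\theta^2\le c2^{\epsilon j},\qquad\int(1+|S|)^q|f_j|e^{-\operatorname{tr}\theta S}\mathrm dS\le c2^{-j/4}.\tag{18}$$

Direct differentiation gives $\nabla\mathcal V_Au=\mathcal V_A\nabla u+A^{\mathrm T}\nabla u+\nabla(Au)$. Therefore, as distributions,

$$2\nabla(\mathcal V_Au_j-Au_j)=\mathcal V_Af_j+A^{\mathrm T}f_j .$$

Multiply by $e^{-\operatorname{tr}\theta S}$, take Fourier transforms, and invert $\theta+\mathrm i\xi$. This shows that $\mathcal V_Au_j=Au_j+K(\mathcal V_Af_j+A^{\mathrm T}f_j)$. By (6) and (18),

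$$\|u_j\|_\theta^2+\|\mathcal V_Au_j\|_\theta^2\le c2^{\epsilon j}.\tag{19}$$

Now let $w_j=(\det S)u_je^{-\operatorname{tr}\theta S}$. For scalar $g$, we have $(\det S)\nabla g=\operatorname{adj}(S)S\nabla g$, and each entry of $S\nabla g$ has the form $\mathcal V_Ag/2$. Polynomial factors are absorbed by using (19) at $\theta/2$. Thus $\sum_\alpha\|\partial_\alpha w_j\|_{L^2}^2\le c2^{\epsilon j}$.

The Fourier transform of $w_j$ is $(-1)^q\det(\nabla_\zeta)\{(2\zeta)^{-1}Lf_j(\zeta)\}$ at $\zeta=\theta+\mathrm i\xi$. All derivatives of $\zeta^{-1}$ are bounded in $\xi$, so (18) bounds this transform by $c2^{-j/4}$. Splitting the Plancherel integral at $|\xi|=\tau\equiv2^{j/(2p+4)}$, we obtain

$$\|w_j\|_{L^2}^2\le c(\tau^p2^{-j/2}+\tau^{-2}2^{\epsilon j})\le c2^{\epsilon j-j/(p+2)}.$$

Hölder's inequality and (19) now give

$$\int(\det S)^{1/2}|u_j|^2e^{-2\operatorname{tr}\theta S}\mathrm dS\le\|u_j\|_\theta^{3/2}\|w_j\|_{L^2}^{1/2}\le c2^{\epsilon j-j/(4p+8)}=c2^{-\epsilon j}.$$

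Since $\theta$ is arbitrary, $H_j=u_j/\rho$ satisfies $\mathrm E_\Sigma|H_j|^2\le c_\Sigma2^{-\epsilon j}$ for every $\Sigma$. The series $H=\sum_jH_j$ thus converges almost everywhere and in every $L^2(\mathrm P_\Sigma)$. By (6), $\mathrm E_\Sigma H_j=\Sigma\,\mathrm E_\Sigma\{\psi_j(\det S)G\}$, and summation gives (4).

### Proof of (14)

The restrictions of the entries of $F^\circ$ to lines form a semialgebraic family, indexed by the line, $B$, $\lambda$ and $n$. For such a family there is a number $m$ such that each member is monotone on each part of some partition of $\mathbb R$ into at most $m$ points and intervals (van den Dries 1998, Chapter 3). Here $m$ depends only on $q$. Since $|F^\circ|\le c$, its total variation along every line is at most $c$.

Let $g_n$ be the density of $S$, and write $X=te$ with $|e|=1$ and $|t|\le1$. Integrating first along lines parallel to $e$, we find

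$$\mathrm E|F^\circ(S+X)-F^\circ(S)|\le c\int_{e^\perp}\sup_sg_n(S'+se)\,\mathrm dS'\le c\int|\nabla g_n|\le c\,\mathrm E|(n-q-1)S^{-1}-I|.$$

The matrix $(n-q-1)S^{-1}$ has mean $I$, and its entries have variance $\mathrm O(1/n)$. The right side is thus at most $cn^{-1/2}$. Using the boundedness of $F^\circ$ once more gives (14).

### Proof of (15)

Let $x=S_{12}-n/2$ and $\nu=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. When $S/n$ is near $\Sigma$, (16) shows that $\hat C_\lambda^{-1}$ has diagonal entries $S_{ii}/n+1/2$ and off-diagonal entry $\max(x,0)/n$. By (17), $F_\lambda$ is a fixed smooth function of $S/n$ on each side of $x=0$. Its one-sided limits $F_\pm$ at $\Sigma$ satisfy $F_+-F_-=(9/4)\nu\Sigma\nu$, so $\operatorname{tr}\{\Sigma(F_+-F_-)\}>0$.

Let $\bar F(x)$ equal $F_+$ for $x>0$ and $F_-$ otherwise. By (R2) and the Wishart moments, both $F_\lambda-\bar F$ and $SF_\lambda/n-\Sigma\bar F$ have mean square $\mathrm O(1/n)$.

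The matrix $\Sigma\nu$ has eigenvalues $3/2$ and $-1/2$. Diagonalizing it, we see that the ordinary differential equation

$$H+\Sigma\nu H'=\Sigma\bar F$$

has a bounded Lipschitz solution $H(x)$ on $\mathbb R$, which does not depend on $n$. Because $2\nabla H=\nu H'$, identity (3) gives

$$T\bar F-H=T[\{\Sigma^{-1}-(n-3)S^{-1}\}H].$$

By (7), this has mean square $\mathrm O(1/n)$, and so does $T(F_\lambda-\bar F)$. Hence (13) equals $d(x)\equiv\operatorname{tr}\{H(x)-\Sigma\bar F(x)\}$ up to a remainder with mean square $\mathrm O(1/n)$.

Since $H$ is continuous, $d$ has a nonzero jump at $0$. Thus $|d|$ is bounded away from zero on a fixed interval. The variable $x$ is a sum of $n$ independent, identically distributed, centered variables with finite variance and characteristic function $\mathrm O(1/|t|)$. By the local limit theorem for densities, that interval has probability at least a positive multiple of $n^{-1/2}$ for large $n$. This proves (15).
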